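\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Js}{J_{\mathrm{sat}}}
\allowdisplaybreaks

\begin{document}

\title{A Root-Mean-Square Law for the Value of Satellites in Age-Aware Remote Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a slow, intermittently visible satellite that observes a whole region lowers the optimal weighted average Age of Information (AoI) of a network of IoT sensors and UAVs. We use the shared-channel model of Kang, Tripathi and Brinton and optimize over all causal policies. Let $\rho$ be the root mean square of the per-cell ages under an optimal terrestrial policy, $\Delta$ the time needed to finish a transmission and reposition the UAVs, and $L$ the effective duration of a satellite update. Suppose that a satellite attempt succeeds with probability at least $1/4$. If $L$ and $\Delta$ are below fixed fractions of $\rho$, the satellite strictly lowers the optimum, however rarely it is visible. Conversely, its relative gain is at most $C\exp(-cL^2/(\rho+\Delta)^2)$ with universal constants, and this Gaussian rate cannot be improved. For deterministic terrestrial networks, the gain is exactly zero once $L$ exceeds $\rho+\Delta$ by a logarithmic factor. For static nodes with short updates, a convex program gives a computable version of the law with polynomial losses. In an $n$-cell example with mean age of order $n^{1/2}$, the gain fades at $L$ of order $n^{3/4}$, while a throughput-based rule uses the satellite up to $L=n$.
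\end{abstract}

\section{Introduction}

Large regions are often monitored by several kinds of platform at once. Ground sensors and unmanned aerial vehicles (UAVs) send short reports about small areas. A satellite reports on the entire region, but its update is long, it may be cut off when visibility ends, and it delays every other report that needs the same channel.

Kang, Tripathi and Brinton~\cite{kang} introduced a model of this tradeoff and asked when the satellite should be scheduled. They compared peak ages under stationary randomized policies. That comparison does not decide the matter for a well-run network, since the satellite may merely compensate for a weak terrestrial schedule. We therefore consider the following form of their question:
\begin{itemize}
\item[] \textbf{\textit{How slow can a satellite be and still improve on the best average age attainable without it?}}
\end{itemize}

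The question compares two optimal values, neither of which has a known formula. Constant-factor approximations cannot tell whether they differ by ten percent or not at all. We compare them directly, by turning a schedule for either system into a schedule for the other. The scale that emerges is the \emph{root mean square} (RMS) of the per-cell ages. It can be polynomially larger than the mean age. A satellite whose data are much older on arrival than the network average can thus still reduce that average by a constant fraction.

\subsection{Related works}

Scheduling for AoI~\cite{kaul} is usually analyzed against a lower bound based on update rates. This gives constant-factor guarantees for broadcast networks~\cite{kadota}, for correlated sources~\cite{corr}, and for mixed update sizes~\cite{zhao}. Other work treats mobility on graphs~\cite{graphs}, index heuristics for non-preemptive updates~\cite{mukherjee}, and semantic costs under overlapping coverage~\cite{sun}. These results evaluate policies for a fixed set of nodes. They do not determine the marginal value of one more node.

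Apart from~\cite{kang}, the closest works concern a single monitored process. Pan et al.~\cite{pan} solve the choice between a fast unreliable channel and a slow reliable one. Gindullina et al.~\cite{gindullina} study when a backup source is useful. With one process there is no spread of ages across cells, so the mean and the RMS coincide.

Second-moment conditions for the benefit of rare resets are known for first-passage times~\cite{pal}, and our sufficient condition is of a similar kind. Our main step is the converse, which must allow the entire schedule to be redesigned around the satellite. Its proof uses the moment argument behind the energy inequality for increasing processes~\cite{garsia}. The sufficient condition uses Kingman's drift argument~\cite{kingman}. We reproduce both where they are needed.

\subsection{Summary of Contributions}

The first three results assume that satellite attempts do not fail too often; a success probability of $1/4$ suffices.
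\begin{itemize}
\item We prove an RMS law over all causal policies, allowing overlapping footprints, unreliable multi-packet updates and controlled UAV motion (Theorem~\ref{thm:main}). The satellite helps when $L$ and the reconfiguration time $\Delta$ are small compared with the RMS age $\rho$. Its gain decays like a Gaussian in $L/(\rho+\Delta)$.
\item We show that the Gaussian rate is attained. For deterministic terrestrial networks, we give a length beyond which the gain is exactly zero.
\item For static nodes whose updates are short compared with the mean age, we bound the gain on both sides through a convex program (Theorem~\ref{thm:convex}). This gives the break-even exponent for power-law weights.
\item We bound the advantage that any terrestrial schedule can draw from a free reset of all ages (Lemmas~\ref{lem:splice} and~\ref{lem:fresh}). The bound does not depend on the number of cells or on the horizon.
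\end{itemize}

\section{System Model and Problem Formulation}

\subsection{Terrestrial Network Model}

There are finitely many cells $m$, with weights $w_m>0$ that sum to one. We write $\|b\|_p=(\sum_m w_m|b_m|^p)^{1/p}$. Time is slotted and all nodes share one channel. An \emph{epoch} is a time at which the channel becomes free. At each epoch the controller starts a transmission or idles for one slot.

An update of node $k$ is generated when its transmission starts. It has $l_k$ packets, and each packet attempt succeeds independently with probability $p_k>0$. Transmissions are non-preemptive. A node may either persist after a failed first packet or release the channel; both conventions occur in~\cite{kang}. A completed update \emph{delivers} the cells in its footprint. Footprints may overlap, and every cell can be delivered by some terrestrial node.

The UAV positions form a \emph{configuration} in a finite set. A UAV moves only when it completes an update. Its move may be controlled, prescribed or random. Given the configuration and the action, chosen from a finite set, the outcome of a transmission is independent of the past and of the satellite. A terrestrial schedule can therefore be paused and resumed. The terrestrial network is \emph{deterministic} if all its links are reliable and its footprints and moves are not random.

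We assume that there is an integer random variable $D\ge1$ with
\[
\Delta:=(\E D^2)^{1/2}<\infty
\]
and the following property. At any integer time, given the past, the controller can finish the current terrestrial transmission (even one just begun) and reach any prescribed configuration in a time stochastically at most $D$. For static nodes, $\Delta=O(\max_k l_k/p_k)$. Controlled UAVs on a connected graph $\mathcal G$ add $O(\mathrm{diam}(\mathcal G)\sum_{k\in\mathrm{UAV}}l_k/p_k)$.

\subsection{Satellite Model}

Visibility is a stationary two-state Markov chain, observed by the controller. It leaves the visible state with probability $\lambda_A\ge0$ and the invisible state with probability $\lambda_U>0$, where $\lambda_A+\lambda_U\le1$. Put $q=\lambda_U/(\lambda_A+\lambda_U)$.

A satellite \emph{attempt} can start only during visibility, and it fails if visibility ends before its $l_{\mathrm{sat}}$ packets arrive. A successful attempt delivers every cell. Let $X$ be the duration of an attempt and $\gamma$ its success probability. Define
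\begin{equation}
\ell=\frac{\E X}{\gamma},\qquad L=\Big(\frac{\E X^2}{\gamma}\Big)^{1/2}.
\end{equation}
For a reliable, always visible satellite, $\ell=L=l_{\mathrm{sat}}$. In general $\ell\le L/\sqrt\gamma$, so $\gamma\ge1/4$ implies $\ell\le2L$. We also define the \emph{revisit scale}
\begin{equation}
\Gamma=\frac2\gamma\Big(\frac1{\lambda_U}+\frac{9\Delta}q\Big).
\end{equation}

\subsection{Age of Information (AoI)}

An interval $[v,t]$, or the pair $(v,t)$, is \emph{$m$-stale} if it contains no entire transmission that delivers $m$. The age $A_m(t)$ is the length of the longest $m$-stale interval $[v,t]$ with $v\ge0$. Hence
\begin{equation}\label{eq:pairs}
\int_0^U\!A_m(t)\,dt=\big|\{0\le v<t\le U:(v,t)\text{ is $m$-stale}\}\big|,
\end{equation}
where $|\cdot|$ is Lebesgue measure. We call the $w$-weighted sum of these integrals the \emph{area}. The slotted average age of~\cite{kang} exceeds this continuous version by $1/2$ under every policy.

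\subsection{Policy Objectives}

For a causal policy $\pi$, let
\[
J(\pi)=\limsup_{U\to\infty}\frac1U\sum_m w_m\,\E\int_0^U A_m(t)\,dt .
\]
Let $J_0$ and $\Js$ be its infima without and with the satellite. We study the relative gain
\[
G=1-\Js/J_0 .
\]

A terrestrial policy is \emph{regular} if every cell has a finite limiting expected average age $\bar A_m$. A regular optimal policy exists (Appendix~\ref{app:blocks}). Given a regular $\pi$ and $\varepsilon\in[0,1/2]$, let $x_\varepsilon$ be the least $x$ with $\sum_m w_m(\bar A_m-x)_+=\varepsilon J(\pi)$, and put
\begin{equation}
\rho_\varepsilon=\Big(\sum_m w_m\min(\bar A_m,x_\varepsilon)^2\Big)^{1/2}.
\end{equation}
Thus $\rho_0$ is the RMS age and $x_0=\max_m\bar A_m$. The trimmed value $\rho_\varepsilon$ discards a share $\varepsilon$ of the total age from the oldest cells. We have $J(\pi)/2\le\rho_\varepsilon\le x_\varepsilon$. Below, $c$ and $C$ denote positive universal constants.

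\section{AoI Analysis: Lower Bound}

Between two satellite deliveries, any policy executes a finite terrestrial schedule. We bound how far such a schedule can outperform the long-run optimum.

A \emph{run} is a possibly randomized terrestrial policy that starts with zero ages in a configuration of its choice. It ends at a bounded integer stopping time $\tau$, possibly in the middle of a transmission. Let $\Ar$ be its area. Let $Y_m$ be the length of the longest $m$-stale subinterval of $[0,\tau]$ that contains $0$ or $\tau$. By \eqref{eq:pairs},
\begin{equation}\label{eq:Y}
Y_m\le\tau,\qquad \sum_m w_mY_m^2\le2\Ar .
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $j,K\ge0$, and suppose that every run satisfies $j\E\tau-\E\Ar\le K$. If $L^2-2\ell j\ge2K$, then $\Js\ge j$.
\end{lemma}

Here $K$ bounds the value of a reset, while $L^2/2-\ell j$ is the net cost of blocking the channel to obtain one. The proof is in Appendix~\ref{app:reduce}. The next lemma relates all runs to the ages of one reference policy.

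\begin{lemma}\label{lem:splice}
Let $\pi$ be regular, let $\Lambda>0$, and put $b_m=(2+1/\Lambda)\bar A_m+2\Delta$. Every run satisfies
\begin{multline}\label{eq:splice}
\big[J_0-\Lambda(J(\pi)-J_0)\big]\E\tau\\
\le\E\Ar+\sum_m w_mb_m\E Y_m+\tfrac12\|b\|_1^2 .
\end{multline}
\end{lemma}

To prove this, we splice independent copies of the run into $\pi$ (Appendix~\ref{app:splice}). The result is a terrestrial policy, so it cannot beat $J_0$. The terms involving $b$ pay for the joins. They still depend on the run through $Y_m$, and the following lemma removes that dependence.

\begin{lemma}\label{lem:fresh}
Let $B\ge1$, $0<J\le B$ and $j\le J$. Let $a_m\ge0$ satisfy $\|a\|_1\le3J$ and $\|a\|_2\le B$. Suppose that every run satisfies
\begin{equation}\label{eq:hyp}
j\E\tau\le\E\Ar+\sum_m w_m(a_m+B)\E Y_m+B^2 .
\end{equation}
Then, for each $\delta\in(0,1/2]$, every run satisfies
\[
(j-\delta J)\E\tau-\E\Ar\le CB^2\ln(1/\delta).
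\]
\end{lemma}

The proof (Appendix~\ref{app:fresh}) examines a run with the largest advantage $K$. Cutting it in two can save at most $K$ in conditional expectation. This controls $Y_m$ at every time scale, and \eqref{eq:hyp} then bounds $K$ in terms of $\sqrt K$.

\section{Randomized Scheduling Policy}

We now add the satellite to a regular policy $\pi$. Place marks $2T$ apart on the clock of $\pi$, with a uniformly random offset. At the first epoch after each mark, pause $\pi$ and attempt a satellite update with a suitable probability. Then resume $\pi$ as if nothing had happened. Appendix~\ref{app:insert} specifies the probabilities so that the nominal delivery rate is $r$.

\begin{proposition}\label{prop:insert}
Let $\pi$ be regular, let $T\ge8\Delta$ be an integer, and let $r>0$ satisfy $1/r\ge(2/\gamma)(1/\lambda_U+T/q)$. Put $A'_m=((1-2\Delta/T)\bar A_m-2\Delta)_+$. Then
\begin{multline}\label{eq:insert}
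J(\pi)-\Js\ge\frac{r}{2(1+r\ell)}\Big[\sum_m\frac{w_m(A'_m)^2}{1+r\bar A_m}\\
-L^2-2\ell(1+r\ell)J(\pi)\Big].
\end{multline}
\end{proposition}

The sum explains the role of the RMS. A reset removes about $\bar A_m$ units of age from cell $m$, and the saving lasts about $\bar A_m$ slots. Long outages restrict $r$, but they do not affect the sign of the bracket for small $r$.

\section{The Root-Mean-Square Law}

\subsection{General Networks}

The two preceding sections combine to give our main result.

\begin{theorem}\label{thm:main}
Assume $\ell\le2L$. Let $\varepsilon\in[0,1/2]$, and compute $x_\varepsilon$ and $\rho_\varepsilon$ from any regular optimal terrestrial policy.
\begin{enumerate}
\item[(a)] If $\Delta\le\rho_\varepsilon/12$ and $L\le\rho_\varepsilon/200$, then
\[
G\ge\frac{\varepsilon x_\varepsilon+\rho_\varepsilon^2/J_0}{33(x_\varepsilon+\Gamma)}>0 .
\]
\item[(b)] For all $L$ and $\Delta$,
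\[
G\le3\varepsilon+C\exp\Big(-\frac{cL^2}{(\rho_\varepsilon+\Delta)^2}\Big).
\]
\item[(c)] For every $\kappa\ge1$, some two-cell network has $\ell=L\ge\kappa(\rho_0+\Delta)$ and $G\ge e^{-25\kappa^2}$.
\item[(d)] If the terrestrial network is deterministic, then $G=0$ whenever
\[
L\ge C(\rho_0+\Delta)\sqrt{1+\ln(x_0/\rho_0)} .
\]
\end{enumerate}
\end{theorem}

The case $\varepsilon=0$ is the law stated in the abstract. Positive $\varepsilon$ locates the length at which the gain is of order $\varepsilon$. Indeed, suppose that $\Delta\le\rho_\varepsilon/12$ and $\Gamma\le x_\varepsilon$. Then
\begin{align*}
L\le\rho_\varepsilon/200&\ \Longrightarrow\ G\ge\varepsilon/66,\\
L\ge C\rho_\varepsilon\sqrt{\ln(1/\varepsilon)}&\ \Longrightarrow\ G\le4\varepsilon .
\end{align*}
The ratio of these two lengths does not depend on the network.

The condition on $\Delta$ is mild in large regions. Consider a square grid of $n$ equally weighted cells, with a fixed number of controlled UAVs, bounded footprints and fixed link parameters. Then $J_0=\Omega(n)$, while $\Delta=O(\sqrt n)$.

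We have not optimized the constants in Theorem~\ref{thm:main}. The following version has slower decay but small explicit constants, and it needs no assumption on $\ell$.

\begin{corollary}\label{cor:explicit}
If $L^2+2\ell J_0<(\rho_0-2\Delta)_+^2$, then $G>0$. If $L^2>2\ell J_0$, then
\[
\frac{J_0}{\Js}\le1+\frac{4(\rho_0+\Delta)^2}{L^2-2\ell J_0}.
\]
\end{corollary}

For example, let $\ell=L$ and $\Delta/\rho_0\to0$. Since $J_0\le\rho_0$, the satellite helps when $L\le0.41\rho_0$, and it gains less than five percent when $L\ge10\rho_0$. Both the theorem and the corollary are proved in Appendix~\ref{app:main}.

The upper bounds are robust in two ways. First, they hold with $L=\ell=l_{\mathrm{sat}}$ for any visibility process independent of the terrestrial links, including an orbit known in advance. Second, (b) extends to a nearly optimal regular policy. If $J_0=(1-\eta)J(\pi)$ and $\rho_\varepsilon$ is computed from $\pi$, then (b) holds with $2\eta$ added to its right side.

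\subsection{A Computable Test for Static Nodes}

Theorem~\ref{thm:main} refers to an optimal policy, which may be hard to find. This can be avoided when there is only one configuration. Let a transmission by node $k$ have mean duration $s_k$ and deliver $m$ with probability $f_{m,k}$. Consider the convex program
\begin{equation}\label{eq:program}
P=\min_{\nu\ge0}\Big\{\sum_m\frac{w_m}{\sum_k\nu_kf_{m,k}}:\ \sum_k\nu_ks_k\le1\Big\}.
\end{equation}
This is the terrestrial part of the program used in~\cite{kang} to set throughput targets. At an optimum, put
\[
a_m=\frac1{\sum_k\nu_kf_{m,k}},\qquad \sigma(x)=\frac1P\sum_{m:\,a_m>x}w_ma_m .
\]

\begin{theorem}\label{thm:convex}
Assume that the terrestrial nodes are static, $\Delta\le P$ and $\ell\le2L$. Then $P/2\le J_0\le2P$, and the following hold with $\sigma=\sigma(x)$.
\begin{enumerate}
\item[(a)] If $\Gamma\le\sigma x/4$ and $L(L+P)\le2^{-13}\sigma^3xP$, then $G\ge2^{-10}\sigma^2$.
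\item[(b)] If $x\ge P$, then $G\le C\big(\sigma^{1/2}+(xP/L^2)^{1/3}\big)$.
\end{enumerate}
\end{theorem}

Although the program estimates $J_0$ only within a factor of two, it can certify that $\Js/J_0$ is close to one. The relevant length is $\sqrt{xP}$, where $x$ is the largest age scale that carries a substantial share of the cost. The proof is in Appendix~\ref{app:convex}.

\subsection{IoT-Satellite Scenario}

\begin{corollary}\label{cor:zipf}
Fix $\beta\in(1,2)$. Give each of $n$ cells its own reliable one-packet sensor, and let $w_m\propto m^{-\beta}$. Assume $\ell\le2L$ and $\Gamma=o(n)$. Then $J_0=\Theta(n^{2-\beta})$. There is $c_\beta>0$ such that $G\ge c_\beta$ for large $n$ if $L\le c_\beta n^{(3-\beta)/2}$. If $L/n^{(3-\beta)/2}\to\infty$, then $G\to0$.
\end{corollary}

Take $\beta=3/2$ and a reliable, always visible satellite. Comparing $L$ with the mean age suggests a cutoff of order $n^{1/2}$. Adding the satellite to \eqref{eq:program} gives it a positive rate for every $L<n$. The gain in fact fades at order $n^{3/4}$, so both rules miss by a polynomial factor.

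\section{Conclusion}

We compared optimal causal scheduling with and without a satellite. When reconfiguration is fast and attempts do not fail too often, the useful length of a satellite update is set by the RMS terrestrial age. The worst-case gain has a Gaussian tail beyond that scale. The best constants remain open, as does a computable test for controlled UAVs.

\appendices

\section{Preliminaries}\label{app:blocks}

\emph{Regular optimal policies.} We use the minimum-pair theorem~\cite[Sec.~5.7]{hl}. Consider a countable Markov decision process with finitely many actions, a nonnegative cost with finite sublevel sets, and some policy of finite average cost. Then a stationary randomized policy, started from an invariant law, minimizes the average cost over all policies and initial laws.

This applies to the state formed by the ages, the configuration and the progress of the current transmission. The controller can draw a virtual state from the invariant law, simulate to the next epoch, reconfigure, and follow the stationary process from there. Apart from a time shift, its ages agree with the virtual ones once every cell has been delivered. This policy is regular and optimal.

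\emph{Inserting blocks.} All our constructions pause a regular policy $\pi$ to insert blocks. We measure \emph{$\pi$-time} on the clock of $\pi$, which stops during blocks. Let $u^+$ be the first epoch of $\pi$ at or after $u$, and $u^-$ the last epoch at or before $u$. Given marks $u_1<u_2<\cdots$, block $i$ is inserted at $u_i^+$ and has length $Z_i$.

Fix a $\pi$-time horizon $U$. In these constructions $A_m(u)$ denotes the age under $\pi$ alone, and $R_m(u)$ is the length of its longest $m$-stale interval $[u,t]\subseteq[0,U]$. By \eqref{eq:pairs},
\begin{equation}\label{eq:AR}
\E\int_0^UR_m=\E\int_0^UA_m=\bar A_mU+o(U).
\end{equation}
Let $Y'_{m,i}\le Z_i$ bound the length of any $m$-stale interval inside block $i$ that touches one of its ends. The $m$-stale pairs of the new schedule are of four types.
\begin{enumerate}
\item[(I)] Both ends lie outside the blocks. Such a pair is also stale under $\pi$.
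\item[(II)] Both ends lie in one block.
\item[(III)] One end lies in block $i$ and the other lies outside the blocks. The latter has $\pi$-time in $[u_i-A_m(u_i),u_i+R_m(u_i)]$. These pairs have measure at most $Y'_{m,i}(A_m(u_i)+R_m(u_i))$.
\item[(IV)] The ends lie in blocks $i'<i$. This requires $u_i-u_{i'}\le A_m(u_i)$. These pairs have measure at most $Z_{i'}Y'_{m,i}$.
\end{enumerate}
Types (III) and (IV) use the fact that no transmission of $\pi$ starts in $[u,u^+)$.

\emph{Changing clocks.} Let $t_U$ be the real time at $\pi$-time $U$. Suppose that the expected area up to $t_U$ is at most $\theta U+o(U)$, and that for every $\eta>0$,
\begin{equation}\label{eq:clock}
\Prob(t_U<(v-\eta)U)=o(1/U).
\end{equation}
The area up to real time $t$ is at most $t^2/2$. The exceptional event therefore contributes $o(U)$ at $t=(v-\eta)U$, and the new policy has cost at most $\theta/v$.

When checking \eqref{eq:clock}, we may count all blocks with $u_i\le(1-\eta')U$, for any fixed $\eta'>0$. By the assumption on $D$, they are all inserted by $\pi$-time $U$ except with probability $O(U^{-2})$.

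\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Fix any policy and an integer horizon $H$. Let $X_i$ be the durations of the attempts started before $H$, and let $N$ count the successes among them. Wald's identity gives
\[
\E\sum_iX_i=\ell\,\E N,\qquad\E\sum_iX_i^2=L^2\,\E N .
\]

Delete all attempts from $[0,H]$, and cut the remaining schedule at each success. This leaves at most $N+1$ pieces, of total length at least $H-\sum_iX_i$. Conditionally on the history at its start, each piece is a run, because a terrestrial controller can simulate the satellite internally.

A stale pair in a piece is stale in the original schedule. In addition, almost every pair within one attempt is stale for all cells. These pairs have measure $\frac12\sum_iX_i^2$, apart from the attempt that crosses $H$. The expected correction for that attempt is at most $\sum_{n\ge1}\E[X^2;X>n]\le\E X^3<\infty$. The expected area is therefore at least
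\begin{multline*}
j(H-\ell\,\E N)-K(\E N+1)+\tfrac12L^2\E N-O(1)\\
\ge jH-O(1).
\end{multline*}
Dividing by $H$ proves the lemma.

For general visibility, delete only the attempts that succeed by time $H$, and treat the others as idle time. The run can tell them apart by simulating each attempt in advance. Every deleted attempt has $X\ge l_{\mathrm{sat}}$. If $l_{\mathrm{sat}}^2-2jl_{\mathrm{sat}}\ge2K$, then $X^2/2-jX\ge K$, and the same conclusion follows. \hfill$\square$

\section{Proof of Lemma~\ref{lem:splice}}\label{app:splice}

A block consists of reaching the initial configuration of the run, executing an independent copy of the run, and returning to the configuration in which $\pi$ was paused. The return includes finishing any incomplete transmission.

Using a monotone coupling, pad each of the two transfers with idle slots so that its length has conditional law exactly that of $D$. Then the runs and the transfer lengths are mutually independent and independent of the trajectory of $\pi$. Let $\bar D$ be the total transfer time in a block, so that $\E\bar D\le2\Delta$ and $\E\bar D^2\le4\Delta^2$. We have $Z=\tau+\bar D$, and we can take $Y'_m=Y_m+\bar D$.

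Set $u_{i+1}=u_i+\Lambda Z_i$, and give $u_1$ the equilibrium density $\Prob(\Lambda Z>u)/(\Lambda\E Z)$. This rule is causal. The marks have constant intensity $1/(\Lambda\E Z)$ and are independent of $\pi$. Moreover, $Y'_{m,i}$ is independent of $u_i$ and of $\pi$.

Type (II) contributes, per block and in expectation, at most
\[
\E\Ar+2\Delta\sum_m w_m\E Y_m+2\Delta^2 .
\]
For type (IV), the lengths of the admissible earlier blocks telescope:
\[
\sum_{i'<i:\ u_i-u_{i'}\le A_m(u_i)}Z_{i'}\le A_m(u_i)/\Lambda .
\]
By \eqref{eq:AR}, types (III) and (IV) together contribute at most $(2+1/\Lambda)\sum_m w_m\bar A_m(\E Y_m+2\Delta)$ per block in the long run. Also,
\[
2\Delta^2+2(2+1/\Lambda)\Delta J(\pi)\le\tfrac12\|b\|_1^2 .
\]
Thus types (II)--(IV) contribute at most $M$ per block, where $M$ is the right side of \eqref{eq:splice}.

The blocks with $u_i\le u$ have total length at least $(u-u_1)/\Lambda$. Since $\E Z^2<\infty$, we have $\E u_1<\infty$, and \eqref{eq:clock} holds with $v=1+1/\Lambda$. The new policy is terrestrial, so
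\[
(1+1/\Lambda)J_0\le J(\pi)+\frac{M}{\Lambda\E Z}.
\]
Equivalently, $[J_0-\Lambda(J(\pi)-J_0)]\E Z\le M$. If the bracket is nonnegative, use $\E\tau\le\E Z$. Otherwise \eqref{eq:splice} is trivial. \hfill$\square$

\section{Proof of Lemma~\ref{lem:fresh}}\label{app:fresh}

\emph{Step 1 (An extremal run).} Put $j'=j-\delta J$. Fix a horizon $H$, and let $K$ be the maximum of $\E[j'\tau-\Ar]$ over runs with $\tau\le H$. This is a finite decision problem, so a nonrandomized run attains it. We bound $K$ uniformly in $H$, and may assume $K\ge B^2$.

Let $\F_t$ be the history of this run. Let $\mu$ be the $w$-weighted measure of its stale pairs $(v,u)$ in $[0,\tau]$, so that its total mass is $\Ar$. For integer $t$, put $\chi_t=\mu\{v<t<u\}$. We claim that
\begin{equation}\label{eq:cut}
\E[\chi_t\mid\F_t]\le K .
\end{equation}

This is trivial unless $0<t<\tau$. In that case, continuing is at least as good as stopping at $t$. Writing $\Ar_{[t,\tau]}$ for the mass of the pairs inside $[t,\tau]$, we get
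\[
\E[j'(\tau-t)-\Ar_{[t,\tau]}-\chi_t\mid\F_t]\ge0 .
\]
The part after $t$ is itself a run. Indeed, a transmission begun before $t$ does not affect $\Ar_{[t,\tau]}$. It can be simulated and replaced by idling in the configuration that it produces. Hence $\E[j'(\tau-t)-\Ar_{[t,\tau]}\mid\F_t]\le K$, which gives \eqref{eq:cut}.

\emph{Step 2 (Exponential moments).} For integers $s<s'$, let $\xi=\mu\{v<s<u\le s'\}$. Then $\xi=\sum_{t=s}^{s'-1}f_t$, where $f_t=\mu\{v<s,\ t<u\le t+1\}$ is $\F_t$-measurable. Since $\sum_{t'\ge t}f_{t'}\le\chi_t$, successive conditioning gives
\begin{align*}
\E[\xi^n\mid\F_s]&\le n!\sum_{t_1\le\dots\le t_n}\E[f_{t_1}\cdots f_{t_n}\mid\F_s]\\
&\le n!\,K^{n-1}\E[\xi\mid\F_s].
\end{align*}
Summing the exponential series yields
\begin{equation}\label{eq:mgf}
\E[e^{\xi/(2K)}\mid\F_s]\le1+\E[\xi\mid\F_s]/K\le2 .
\end{equation}

\emph{Step 3 (Many scales at once).} Fix integers $z,h\ge1$, and put $y_i=2^iz$ for $0\le i<h$. For each nonnegative multiple $t$ of $z$, let $\xi_{t,i}$ be the variable of Step~2 with $s=t-2y_i$ and $s'=t-y_i$. Put $S_t=\sum_i\xi_{t,i}$. For fixed $t$ these intervals are consecutive, and smaller $i$ comes later. We have
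\[
e^{S_t/(2K)}-1=\sum_i\big(e^{\xi_{t,i}/(2K)}-1\big)\prod_{i'<i}e^{\xi_{t,i'}/(2K)}.
\]
By \eqref{eq:mgf}, its expectation is at most $\sum_i2^i\E\xi_{t,i}/K$. For given $i$, each pair is counted for at most $2^i$ values of $t$, so $\sum_t\xi_{t,i}\le2^i\Ar$. Summing over $t$ and applying Jensen's inequality gives
\begin{equation}\label{eq:max}
\E\max_tS_t\le2K\ln(1+4^h\E\Ar/K).
\end{equation}

Suppose that $4z<Y_m\le2^hz$, and choose $i$ with $4y_i<Y_m\le8y_i$. If the interval defining $Y_m$ contains $0$, then cell $m$ contributes at least $w_my_i^2$ to $\chi_{y_i}$. Otherwise it contains $\tau$. Let $t$ be the largest multiple of $z$ not exceeding $\tau$. Then $[t-3y_i,t]$ is $m$-stale, and cell $m$ contributes at least $w_my_i^2$ to $\xi_{t,i}$. From \eqref{eq:cut} and \eqref{eq:max},
\begin{multline}\label{eq:window}
\sum_m w_m\E[Y_m^2;\,4z<Y_m\le2^hz]\\
\le64hK+128K\ln(1+4^h\E\Ar/K).
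\end{multline}

\emph{Step 4 (Closing the inequality).} Hypothesis \eqref{eq:hyp} reads
\begin{equation}\label{eq:close}
K+\delta J\E\tau\le\sum_m w_m(a_m+B)\E Y_m+B^2 .
\end{equation}
Since $K>0$, we have $\E\Ar\le J\E\tau$. By Cauchy--Schwarz and \eqref{eq:Y}, the sum in \eqref{eq:close} is at most $2B\sqrt{2J\E\tau}$. Using $K\ge B^2$, we obtain
\begin{equation}\label{eq:size}
\E\Ar\le J\E\tau\le8B^2/\delta^2 .
\end{equation}
Take $h=\lceil4\log_2(1/\delta)\rceil$. The right side of \eqref{eq:window} is then at most $ChK$, for every $z$.

To bound $\sum_m w_ma_m\E Y_m$, take $z=\lceil B^2/J\rceil\le2B^2/J$. Values $Y_m\le4z$ contribute at most $24B^2$. Values in $(4z,2^hz]$ contribute at most $B\sqrt{ChK}$. By Cauchy--Schwarz, Markov's inequality and \eqref{eq:size}, larger values contribute at most
\[
\sqrt{2\E\Ar}\;B\sqrt{\Prob(\tau>2^hz)}\le\frac{4B^2}{\delta}\sqrt{\frac{8}{\delta^22^h}}\le12B^2 .
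\]

To bound $B\sum_m w_m\E Y_m$, take $z=\lceil B\rceil$. The three ranges contribute at most $8B^2$, $B\sqrt{ChK}$ and $2B\E\Ar/(2^hz)\le4B^2$.

Thus \eqref{eq:close} gives $K\le49B^2+2B\sqrt{ChK}$. It follows that $K=O(hB^2)$, as claimed. \hfill$\square$

\section{Proof of Proposition~\ref{prop:insert}}\label{app:insert}

\emph{The policy.} Let $u_i=u_1+2T(i-1)$, with $u_1$ uniform on $[0,2T)$, and put $\theta=2Tr$. Call a $\pi$-time $u$ \emph{good} if $u^+-u\le T$. Blocks at good marks are at least $T$ slots apart.

Put $\lambda=\lambda_A+\lambda_U$. From either state, the probability of visibility $n\ge T$ slots later is at least
\[
q(1-(1-\lambda)^n)\ge\frac{\lambda_UT}{1+\lambda T}\ge\frac\theta\gamma .
\]
At a good mark, the controller computes this probability $q'$ from the state at the end of the preceding good block and the time elapsed since then. For the first good mark it uses $q'=q$. If the satellite is visible, it makes an attempt with probability $\theta/(\gamma q')$. If no attempt is made, the block is empty.

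Given the trajectory of $\pi$, the offset and the earlier blocks, an attempt thus occurs with probability exactly $\theta/\gamma$. At a mark that is not good, insert idle time with the same length distribution. The $Z_i$ are then i.i.d.\ and independent of $\pi$ and $u_1$, with $\E Z=\theta\ell$ and $\E Z^2=\theta L^2$. Good marks yield independent successes of probability $\theta$. Lower deviations of $\sum_iZ_i$ are exponentially unlikely, so \eqref{eq:clock} holds with $v=1+r\ell$.

\emph{Added pairs.} Per unit of $\pi$-time, type (II) contributes at most $rL^2/2$ and type (III) at most $2r\ell J(\pi)$. For type (IV), at most $A_m(u_i)/(2T)$ earlier marks are admissible. Its contribution is at most $(r\ell)^2J(\pi)$.

\emph{Removed pairs.} Fix the trajectory of $\pi$, a cell $m$ and a time $t$. For $v\in[t-A_m(t),t^-]$, let $g(v)$ be the measure of the good times in $(v,t^-]$, and let $N$ count the good marks there. Then $\E N=g(v)/(2T)$ and $N-1\le A_m(t)/(2T)$. The second-moment bound for a binomial variable gives
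\[
1-(1-\theta)^N\ge\frac{N\theta}{1+rA_m(t)} .
\]
The type (I) pair $(v,t)$ is therefore removed with probability at least $rg(v)/(1+rA_m(t))$. Put $g_m(t)=g(t-A_m(t))$. Integrating over the good $v$ shows that the expected saving at time $t$ is at least
\begin{equation}\label{eq:saving}
\frac{r\,g_m(t)^2}{2(1+rA_m(t))}.
\end{equation}

\emph{Most of the age is good time.} Let $d$ be the time from one epoch of $\pi$ to the next, and condition on the past and the action. The assumption on $D$ gives $\E(d-n)_+\le\Delta\Prob(d>n)$ for all integers $n\ge0$. Summing over $n$ gives $\E d^2\le2\Delta\E d$. Since $\Prob(d>T)\le\E d/T$, we also have
\[
\E(d-T)_+\le\frac\Delta T\E d,\qquad\E(d-T)_+^2\le\frac{\Delta^2}T\E d .
\]
Put $\alpha=2\Delta/T\le1/4$ and $\zeta=(d-T)_+-\alpha d$. Then $\E\zeta\le-\frac\alpha2\E d$ and $\E\zeta^2\le\alpha\Delta\E d$.

Along successive epochs, define $Q_0=0$ and $Q_i=(Q_{i-1}+\zeta_i)_+$. The conditional drift of $Q_i^2$ is at most $\alpha(\Delta-Q_{i-1})\E d_i$. Summing over the steps begun before $U$ gives $\E\sum_iQ_{i-1}d_i\le\Delta U+O(1)$. Write $Q(t)$ for the value of $Q$ at the epoch $t^-$. Its expected time average is at most $\Delta$. The same holds for $t-t^-$, because $\E d^2\le2\Delta\E d$.

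Between two epochs, the times that are not good have measure at most $\alpha$ times the distance plus the final value of $Q$. Since $t-A_m(t)$ is an epoch,
\[
g_m(t)\ge(1-\alpha)A_m(t)-(t-t^-)-Q(t).
\]
The lower limit of the expected time average of $g_m$ is therefore at least $A'_m$. By Cauchy--Schwarz, that of \eqref{eq:saving} is at least $r(A'_m)^2/(2(1+r\bar A_m))$. Collecting all terms,
\[
(1+r\ell)\Js\le(1+r\ell)^2J(\pi)+\frac{rL^2}2-\frac r2\sum_m\frac{w_m(A'_m)^2}{1+r\bar A_m},
\]
which is \eqref{eq:insert}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}}\label{app:main}

In (a) and (b), write $x=x_\varepsilon$ and $\rho=\rho_\varepsilon$.

\emph{Part (a).} Apply Proposition~\ref{prop:insert} with $T=\lceil8\Delta\rceil\le9\Delta$ and $r=1/(x+\Gamma)$. Since $r\le1/x$,
\begin{align*}
\Phi:=\sum_m\frac{w_m\bar A_m^2}{1+r\bar A_m}&\ge\frac12\sum_m w_m\bar A_m\min(\bar A_m,x)\\
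&=\tfrac12(\rho^2+\varepsilon xJ_0).
\end{align*}
We have $2\Delta\le\rho/6\le\sqrt\Phi/4$. By Minkowski's inequality, the sum in \eqref{eq:insert} is at least $(\frac34\sqrt\Phi-2\Delta)^2\ge\Phi/4$.

Next, $\ell\le\rho/100$, $r\ell\le1/100$ and $J_0\le2\rho$. Hence $L^2+2\ell(1+r\ell)J_0\le\rho^2/16$. The bracket in \eqref{eq:insert} is thus at least $(\rho^2+\varepsilon xJ_0)/16$, and (a) follows.

\emph{Part (b).} We treat any regular $\pi$, with $J=J(\pi)$ and $J_0=(1-\eta)J$. Apply Lemma~\ref{lem:splice} with $\Lambda=1$. Split $\bar A_m$ into $\min(\bar A_m,x)$ and $(\bar A_m-x)_+$, and use $Y_m\le\tau$ on the second part. Since $J\le2\rho$, the hypotheses of Lemma~\ref{lem:fresh} hold with
\begin{gather*}
j=(1-2\eta-3\varepsilon)J,\\
a_m=3\min(\bar A_m,x),\qquad B=5(\rho+\Delta).
\end{gather*}
Let $C_1$ be the constant in that lemma, and put $\delta=\exp(-L^2/(4C_1B^2))$.

We may assume $\delta\le1/2$ and $L\ge16\rho$. Otherwise $L/(\rho+\Delta)$ is bounded by a universal constant, and (b) follows from $G\le1$. Now
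\[
L^2-2\ell J\ge L^2-8L\rho\ge L^2/2=2C_1B^2\ln(1/\delta).
\]
Lemmas~\ref{lem:fresh} and~\ref{lem:reduce} give $\Js\ge j-\delta J$; this is trivial if the right side is negative. Hence $G\le1-\Js/J\le2\eta+3\varepsilon+\delta$.

\emph{Part (c).} Let $L$ be a large integer, and put $\lambda=5\kappa$ and $p=\lambda^2/L^2$. Cell 1 has weight $1-p$ and a reliable sensor. Cell 2 has weight $p$ and a sensor with success probability $p$. Each terrestrial transmission lasts one slot, so $\Delta=1$. The satellite is reliable, always visible, and has length $L$.

Alternating the two sensors gives mean ages $2$ and $2/p$, so $J_0\le4$. Every regular optimal $\pi$ has $\rho_0^2\le J_0^2/p$. Hence $\rho_0+\Delta\le5/\sqrt p=L/\kappa$.

Attach to each slot of $\pi$ an independent Bernoulli($p$) coin. It is the outcome of link 2 when that link is used, and it is simulated otherwise. Independently, flag each integer $\pi$-time with probability $p$. In each streak of failed coins, insert a satellite update at the first flagged time, if any, at which the streak has length at least $L^2$.

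Once a streak has reached that length, an insertion occurs with probability $p/(1-(1-p)^2)\ge1/2$. The insertion rate $r$ is therefore at least $p(1-p)^{L^2}/2$.

An insertion removes the 2-stale pairs that begin in the preceding $L^2$ slots and end before the next successful coin's slot is over. Their expected weighted measure is $p\cdot L^2\cdot(1/p)=L^2$. Different insertions remove disjoint sets of pairs.

Type (II) adds $L^2/2$ per insertion. Insertions occur only at flags, which are independent of $\pi$, so type (III) has rate at most $2LpJ_0=O(\lambda^2/L)$. Type (IV) arises only for consecutive blocks. It then requires a stale interval of $\pi$ of length at least $L^2$ between them, so its rate is at most $2J_0/L^2$.

Real time is at least $\pi$-time. As $L\to\infty$, we obtain
\[
G\ge\tfrac14\big(rL^2/2-o(1)\big)\ge\tfrac1{16}\lambda^2e^{-\lambda^2}-o(1).
\]
This exceeds $e^{-25\kappa^2}$ for large $L$.

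\emph{Part (d).} Put $b_m=2(\bar A_m+\Delta)$ and $B=2(\rho_0+\Delta)\ge\|b\|_2$. Letting $\Lambda\to\infty$ in Lemma~\ref{lem:splice} shows that, in any network, every run satisfies
\begin{equation}\label{eq:limit}
J_0\E\tau\le\E\Ar+\sum_m w_mb_m\E Y_m+B^2/2 .
\end{equation}
Take the extremal run of Step~1 in Appendix~\ref{app:fresh}, now with $j'=J_0$, and suppose that its value $K$ is at least $B^2$. The run is deterministic, so \eqref{eq:cut} gives $\chi_t\le K$ for all $t$.

If $Y_m>2y$ for an integer $y\ge1$, then cell $m$ contributes at least $w_my^2$ to $\chi_y$ or to $\chi_{\tau-y}$. The cells with $Y_m>z$ thus have weight at most $32K/z^2$ for $z\ge2$, and this bound is trivial for $z<2$. For any set of cells of weight $\omega$, it follows that
\[
\sum w_mY_m\le\int_0^\infty\min(\omega,32K/z^2)\,dz\le12\sqrt{K\omega}.
\]

Let $\omega(y)$ be the weight of the cells with $b_m>y$. Integrating over $y$ gives $\sum_m w_mb_mY_m\le12\sqrt K\,I$, where $I=\int_0^\infty\sqrt{\omega(y)}\,dy$. We have $\int y\,\omega(y)\,dy\le B^2/2$ and $\max_mb_m/B\le x_0/\rho_0$. Splitting the integral at $B$ and applying Cauchy--Schwarz yields
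\[
I\le B\big(1+\sqrt{\ln(x_0/\rho_0)}\big).
\]
Now \eqref{eq:limit} gives $K\le576I^2$. In all cases $K\le CB^2(1+\ln(x_0/\rho_0))$, uniformly in the horizon. Since $L^2-2\ell J_0\ge L^2/2$ for $L\ge8\rho_0$, Lemma~\ref{lem:reduce} with $j=J_0$ proves (d).

\emph{Corollary~\ref{cor:explicit}.} In Proposition~\ref{prop:insert}, let $r\to0$ and then $T\to\infty$. The bracket tends to at least $(\rho_0-2\Delta)_+^2-L^2-2\ell J_0$, which proves the first claim.

For the second, insert $b_mY_m\le\delta Y_m^2/2+b_m^2/(2\delta)$ into \eqref{eq:limit} and use \eqref{eq:Y}. This gives
\[
\frac{J_0}{1+\delta}\E\tau-\E\Ar\le\frac{B^2}{2\delta}.
\]
Apply Lemma~\ref{lem:reduce} with $\delta=B^2/(L^2-2\ell J_0)$. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:convex} and Corollary~\ref{cor:zipf}}\label{app:convex}

The constraint in \eqref{eq:program} is tight at an optimum, and the optimality conditions give
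\begin{equation}\label{eq:kkt}
\sum_m w_ma_m^2f_{m,k}\le Ps_k\quad\text{for every }k .
\end{equation}
Consider a regular policy, and let $N_m$ count its deliveries of $m$ by time $U$. By \eqref{eq:kkt}, $\sum_m w_ma_m^2\E N_m\le PU+O(1)$. Also $\int_0^UA_m\ge U^2/(2(N_m+1))$. Jensen's inequality therefore gives
\begin{equation}\label{eq:dual}
\sum_m w_ma_m^2/\bar A_m\le2P .
\end{equation}
By Cauchy--Schwarz, $J_0\ge P/2$.

Let $\pi_R$ choose node $k$ at each epoch with probability proportional to $\nu_k$. It is regular by renewal theory. By Wald's identity, the mean time from an epoch to the next delivery of $m$ is $a_m$. From \eqref{eq:AR}, its ages are at most $a_m+\Delta\le a_m+P$. Hence $J_0\le J(\pi_R)\le2P$.

\emph{Part (a).} Take a regular optimal policy. By \eqref{eq:dual}, the cells with $\bar A_m<\sigma a_m/4$ have $\sum w_ma_m\le\sigma P/2$. The remaining cells with $a_m>x$ therefore satisfy
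\[
\bar A_m\ge\sigma x/4\ge\Gamma\ge18\Delta,\qquad\sum w_m\bar A_m\ge\sigma^2P/8 .
\]
Apply Proposition~\ref{prop:insert} with $T=\lceil8\Delta\rceil$ and $r=4/(\sigma x)$. These cells have $A'_m\ge\bar A_m/2$ and $r\bar A_m\ge1$. So $r$ times the sum in \eqref{eq:insert} is at least $\sigma^2P/64$. The hypothesis on $L$ gives $r\ell\le1$ and
\[
r\big(L^2+2\ell(1+r\ell)J_0\big)\le16rL(L+P)\le\sigma^2P/128 .
\]
Thus $J_0-\Js\ge\sigma^2P/512$, which proves (a).

\emph{Part (b).} Put $\Lambda=\sigma^{1/2}+(256xP/L^2)^{1/3}$. We may assume $\Lambda\le1/20$. Apply Lemma~\ref{lem:splice} to $\pi_R$. Then $b_m\le(3a_m+5P)/\Lambda$ and $\|b\|_1\le8P/\Lambda$.

The cells with $a_m>x$ have $\sum w_mb_m\le8\sigma P/\Lambda\le8\Lambda P$. For them, use $Y_m\le\tau$. The other cells have $\sum w_mb_m^2\le64xP/\Lambda^2$. For them, use $b_mY_m\le\Lambda Y_m^2/2+b_m^2/(2\Lambda)$. Every run therefore satisfies
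\[
(J_0-10\Lambda P)\E\tau\le(1+\Lambda)\E\Ar+64xP/\Lambda^3 .
\]
Our choice of $\Lambda$ gives $L\ge16P$, so $L^2-2\ell J_0\ge L^2/2\ge128xP/\Lambda^3$. Lemma~\ref{lem:reduce} yields $\Js\ge(J_0-10\Lambda P)/(1+\Lambda)$. Since $P\le2J_0$, we conclude that $G\le21\Lambda$.

\emph{Corollary~\ref{cor:zipf}.} Here $\Delta=1$, and \eqref{eq:program} is solved by $\nu_m\propto\sqrt{w_m}$. Hence
\[
P=\Big(\sum_m\sqrt{w_m}\Big)^2=\Theta(n^{2-\beta}),\qquad a_m=\Theta\big(n(m/n)^{\beta/2}\big).
\]
The cells with $m>n/2$ carry a share of $P$ bounded away from zero. Part (a), with $x$ a small multiple of $n$, gives the lower bound on $G$. Part (b), with $x=\max_ma_m=\Theta(n)$, gives $G=O((nP/L^2)^{1/3})$.

Finally, $\sum_m w_ma_m^2=nP$. A reliable, always visible satellite thus violates \eqref{eq:kkt} exactly when $L<n$. In that range it receives a positive rate when added to \eqref{eq:program}. \hfill$\square$

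\end{document}
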